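# Agglomerative Clustering Under the γ Constraint: A Sharp Threshold for Random Points in a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ constraint of Davidson and Ravi forbids joining two clusters whose centroids are more than γ apart. We ask how small γ can be, on typical data, before every order of joins reaches a dead end. We answer this for $n$ independent points from a distribution $\mu$ on a convex body of fixed dimension $d$, with density between two positive constants. Almost surely, the least γ that permits a complete dendrogram is $(2+o(1))\sqrt{T/\log_2 n}$. Here $T$ is the least bound on the quadratic variation of a continuous martingale that starts at a point and ends with law $\mu$. For uniform points in the unit ball with $d\ge2$ we obtain $T=d/(d+2)$. On the line, $T$ is given by Root's solution of the Skorokhod embedding problem. A randomized polynomial-time algorithm attains the threshold up to a factor $1+o(1)$. Joining the closest pair does much worse: for $n^{-\alpha}\le\gamma=O(1/\sqrt{\log n})$ with fixed $\alpha<1/d$, it stops with $\Theta((\log n)^{d/2})$ times as many clusters as necessary.

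## 1 Introduction and Motivation

An agglomerative algorithm builds a dendrogram by repeatedly joining two clusters. Davidson and Ravi [7, 8] showed that constraints can stop this process at a *dead end*: no join is allowed, although other choices would have led to fewer clusters. They determined which combinations of must-link, cannot-link, δ and ε constraints have this effect. They also introduced the γ constraint as a way to save distance computations, but it is absent from the feasibility and dead-end results of [7].

The γ constraint differs from the others because it restricts the joins and not the resulting partition. Every join moves a centroid, so it changes which joins are allowed next. A user who lowers γ to save time therefore faces two questions. How far can γ be lowered before no complete dendrogram exists? And how much is lost by always joining the closest pair?

We answer both for random data, as summarized in Table 1. The threshold has a simple explanation. Read from the root down, a dendrogram identifies a data point using $\log_2 n$ bits, and each bit removes at most $\gamma^2/4$ of variance. Counting variance gives the right order of magnitude, but it can give the wrong constant. The budget applies to almost every path separately, and this leads to an embedding problem for martingales.

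| | Closest pair first | Best order of joins |
|---|---|---|
| Least γ giving a complete dendrogram | $\Theta(1)$ | $(2+o(1))\sqrt{T_1(\mu)/\log_2 n}$ |
| Clusters left, for $n^{-\alpha}\le\gamma\le1$ | $\Theta(\gamma^{-d})$ | $\Theta(1+(\gamma^2\log n)^{-d/2})$ |

**Table 1.** Almost sure results for a regular distribution $\mu$ (defined below), fixed $d$ and fixed $0<\alpha<1/d$.

We know of no published bound on this threshold, even up to constants. Recent work on centroid linkage concerns its running time and the height of its dendrogram when nearly closest pairs are joined [3, 4]. That work and [1] use packing arguments scale by scale, as we do in Section 5.

On the probabilistic side, Skorokhod embedding in bounded time is studied on the line in [2, 14]. Martingale embeddings in $\mathbb R^d$ appear in [12], and martingales with prescribed total quadratic variation in [6]. Our construction borrows the idea of successive two-point splits from Dubins [9]. Our contribution is to show that these continuous objects give the exact threshold for dendrograms.

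We use Euclidean distance in fixed dimension $d$, and write $c(A)$ for the centroid of $A$. Data sets may contain repeated points. Logarithms and entropies are in base 2, and $L=\log n$. The *distortion* of a clustering is the mean squared distance from a point to its cluster's centroid.

A distribution $\mu$ is *regular* if it has a density that lies between two positive constants on a convex body $K$ and vanishes elsewhere. It is *κ-regular* if $\operatorname{diam}K\le1$ and these constants are $1/\kappa$ and $\kappa$. Rescaling makes any regular distribution κ-regular for some κ. In that case $\operatorname{vol}K\ge1/\kappa$ and $x+r(K-x)\subseteq K$, so

$$\mu(\operatorname{Ball}(x,r))\ge r^d/\kappa^2\qquad(x\in K,\ 0<r\le1).\tag{1}$$

We write $S_n$ for the first $n$ points of an independent sequence with law $\mu$.

## 2 Feasibility of a Dendrogram Under the γ Constraint

A *γ-join* merges two clusters whose centroids are at most γ apart.

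**Definition 1.** *Dendrogram feasibility under the γ constraint.*

**Instance:** A data set $S\subset\mathbb R^d$, a number $\gamma\ge0$ and an integer $k\ge1$.

**Question:** Can γ-joins turn the singletons of $S$ into at most $k$ clusters?

Let $\gamma_k(S)$ be the least γ, and $k_{\min}(S,\gamma)$ the least $k$, for which the answer is yes. A complete dendrogram exists exactly when $\gamma\ge\gamma_1(S)$.

For a continuous martingale $M$ in $\mathbb R^d$, let $\langle M\rangle$ be the sum of the quadratic variations of its coordinates.

**Definition 2.** A *$(k,t)$-embedding* of $\mu$ is a bounded continuous martingale $(M_u)_{u\ge0}$ such that $M_0$ takes at most $k$ values, $M_\infty$ has law $\mu$, and $\langle M\rangle_\infty\le t$ almost surely. Let $T_k(\mu)$ be the infimum of the $t$ for which one exists.

**Theorem 1.** *For every regular $\mu$ and fixed $k$, we have $0<T_k(\mu)<\infty$ and, almost surely,*

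$$\lim_{n\to\infty}\gamma_k(S_n)\sqrt{\log_2n}=2\sqrt{T_k(\mu)}.$$

The proof uses two standard martingale inequalities coordinate by coordinate [5, 17]. For a martingale started at 0, with differences $d_j$:

- **(B1)** For $p\ge2$, the $L^p$ norms of $\sum d_j$ and $(\sum d_j^2)^{1/2}$ agree up to constants depending on $p$. The same holds for a continuous martingale and the square root of its quadratic variation.
- **(B2)** $E(\sum d_j)^4\le C\,E\big(\sum E[d_j^2\mid\text{past}]\big)^2+C\,E\max_j d_j^4$.

### 2.1 A Lower Bound from Entropy

Suppose γ-joins turn a clustering $\mathcal P$ of $n$ points into $\mathcal Q$. Choose a data point $X$ uniformly, and let $P\in\mathcal P$ and $Q\in\mathcal Q$ contain it. Undoing the joins gives a chain $Q=C_0\supseteq C_1\supseteq\dots\supseteq C_n=P$ of clusters containing $X$, in which $P$ is repeated once it is reached.

Given $C_0,\dots,C_j$, the point $X$ is uniform in $C_j$. Hence $Z_j=c(C_j)$ is a martingale with steps of length at most γ. Put

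$$v_j=E\big[|Z_{j+1}-Z_j|^2\mid C_0,\dots,C_j\big],\qquad V_j=v_0+\dots+v_{j-1}.$$

**Lemma 1.**

*(a) $E|c(P)-c(Q)|^2\le\frac{\gamma^2}4H(P\mid Q)$.*

*(b) $V_n\le\frac{\gamma^2}4(L+L^{2/3})$ with probability at least $1-4L^{-1/3}$.*

**Proof:** If $C_j$ splits into $A$ and $B$, let $p_j=\min(|A|,|B|)/|C_j|$. Otherwise let $p_j=0$. For a split, $v_j=p_j(1-p_j)|c(A)-c(B)|^2$, so in both cases $v_j\le\gamma^2p_j(1-p_j)$.

The binary entropy satisfies $h(p)\ge4p(1-p)$. Indeed, $1-h(p)$ is a power series in $(1-2p)^2$ with no constant term and with nonnegative coefficients that sum to 1. Part (a) follows, since $E|c(P)-c(Q)|^2=EV_n$ and $H(P\mid Q)=\sum_jEh(p_j)$.

For (b), let $I_j=\min\{4,\log(|C_j|/|C_{j+1}|)\}$ and $e_j=E[I_j\mid C_0,\dots,C_j]$. If $p_j\ge1/16$ then $e_j=h(p_j)$, and otherwise $e_j\ge4p_j$. Thus $v_j\le\gamma^2e_j/4$. Also $\sum I_j\le L$, and so

$$E\Big(\sum_j(e_j-I_j)\Big)^2\le E\sum_jI_j^2\le4L.$$

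Chebyshev's inequality gives (b). □

**Lemma 2.** *Suppose $n$-point sets $S_n$ lie in a convex body $K$ and their empirical laws converge weakly to $\mu$. Then $\liminf\gamma_k(S_n)^2L/4\ge T_k(\mu)$.*

**Proof:** Suppose that $\gamma=\gamma_k(S_n)$ satisfies $\gamma^2L/4\le t'<t$ along a subsequence. We construct a $(k,t)$-embedding.

Take the martingale $Z$ above, with $\mathcal P$ the singletons and $|\mathcal Q|\le k$. For $u\in[0,1]$ put

$$\sigma(u)=\max\{j\le n:V_j\le tu\},\qquad W_u=Z_{\sigma(u)}.$$

Each $\sigma(u)$ is a stopping time, because $V_{j+1}$ is known at time $j$. A step with $v_j=0$ does not move, so $W_0=Z_0$ takes at most $k$ values. By Lemma 1(b), $W_1=X$ with probability tending to 1.

For $u<u'$ we have $V_{\sigma(u')}-V_{\sigma(u)}\le t(u'-u)+\gamma^2$. Optional stopping and (B2) give

$$E\big[|W_{u'}-W_u|^2\mid\text{past at }\sigma(u)\big]\le t(u'-u)+\gamma^2,\tag{2}$$

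$$E|W_{u'}-W_u|^4\le C\big(t(u'-u)+\gamma^2\big)^2.$$

Interpolate $W$ linearly between the multiples of $1/\lceil L\rceil$. Since $\gamma^2=O(1/L)$, the interpolated increments have fourth moments $O((u'-u)^2)$. By Kolmogorov's tightness criterion, a subsequence converges in law to a continuous $K$-valued process $M$. By (2), the finite-dimensional laws of $W$ have the same limit.

The variable $M_1$ has law $\mu$. The law of $M_0$ has at most $k$ support points, since weak limits preserve this property. All the processes are bounded, so the martingale identity and (2) pass to the limit when tested against nonnegative continuous functions of finitely many earlier values.

Thus $M$ is a martingale and $\langle M\rangle_u-tu$ is a supermartingale. The latter is continuous and of finite variation, so it is nonincreasing. Hence $\langle M\rangle_1\le t$, and $M$ stopped at time 1 is the required embedding. □

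### 2.2 A Matching Construction

An *$(m,s)$-walk* starts at a fixed point and takes $m$ steps $\pm w_j$. The signs are independent and fair, each vector $w_j$ is a function of the earlier signs, and $|w_j|\le s$. The walk defines a complete binary tree in which every node is the midpoint of its children. Its $2^m$ endpoints can therefore be merged by $2s$-joins into one cluster, whose centroid is the starting point.

Two laws are *$(r,\eta)$-close* if they can be coupled so that the two points are more than $r$ apart with probability at most η.

We first turn an embedding into walks, and then match their endpoints to the data. The second step needs more than weak convergence, because *every* endpoint must be matched at distance $o(s)$. For each $m$, fix a partition of $K$ into $O(m^d)$ Borel *cells* of diameter at most $1/m$.

**Lemma 3.** *Let $\mu$ be any law on a convex body $K$ of diameter at most 1 that has a $(k,t)$-embedding. Let $\varepsilon>0$, $m\ge m_0(d,t,\varepsilon)$ and $s=\sqrt{(t+2\varepsilon)/m}$. Then some mixture of at most $k$ $(m,s)$-walks in $K$ has an endpoint law that is $(1/m,m^{-d-1})$-close to $\mu$.*

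**Proof:** By conditioning on $M_0$ we may assume $k=1$. By a time change we may assume that $M$ is indexed by $[0,1]$ and that $\langle M\rangle_{u'}-\langle M\rangle_u\le t(u'-u)$.

*Encoding the martingale.* Name the cells by strings of $b=O(\log m)$ bits, and let $q=\lceil\sqrt m\rceil$. Concatenate the names of the cells containing $M_{1/q},M_{2/q},\dots,M_1$. This gives a random string made of $q$ blocks.

For a prefix ω of positive probability, let $z(\omega)=E[M_1\mid\omega]\in K$. Let $U_i$ be the value of $z$ after $i$ blocks. It is a conditional mean of $M_{i/q}$ within a single cell, so $|U_i-M_{i/q}|\le1/m$. By Minkowski's inequality and (B1), for each fixed $p\ge2$,

$$E\big[|U_i-U_{i-1}|^2\mid\text{first }i-1\text{ blocks}\big]\le\big(\sqrt{t/q}+2/m\big)^2,\qquad\|U_i-U_{i-1}\|_{2p}=O(q^{-1/2}).\tag{3}$$

*The walk.* We generate the string one bit at a time. Given the prefix ω, let θ be the probability that the next bit is 1. If θ is 0 or 1, append that bit without moving. Otherwise the walk is at

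$$\theta z(\omega1)+(1-\theta)z(\omega0).$$

Put $\ell=|z(\omega1)-z(\omega0)|$, and move along this segment by the rule

$$\theta\leftarrow\theta\pm\min\{\theta,\,1-\theta,\,s/\ell\},\qquad\text{where }s/0=\infty.$$

When θ reaches 0 or 1, append it to the string.

Call a step *full* if it has length $s$, and *short* otherwise. A short step decides the current bit with probability at least $1/2$. So one bit takes more than $j$ short steps with probability at most $2^{-j}$. It takes finitely many full steps, because a bounded martingale converges. Since θ is a martingale, each bit has the correct conditional law. The walk thus ends at a copy of $U_q$, where we let it stand still.

*Counting steps.* Let $R_i$ be the sum of the squared step lengths in block $i$. Its conditional mean at the start of the block is the conditional expectation in (3). These means sum to at most $(\sqrt t+2\sqrt q/m)^2=t+o(1)$.

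By (B1) and (3), $\|R_i\|_p=O(1/q)$. A second application of (B1) gives

$$\Big\|\sum_{i=1}^q\big(R_i-E[R_i\mid\text{past}]\big)\Big\|_p=O(q^{-1/2}).$$

Take $p=4d+8$. By Markov's inequality, $\sum R_i\le t+\varepsilon$ except with probability $O(m^{-d-2})$. When this bound holds, there are at most $m(t+\varepsilon)/(t+2\varepsilon)$ full steps. Except with probability $qb\,2^{-\lfloor m^{1/4}\rfloor}$, there are at most $qb\,m^{1/4}=o(m)$ short steps.

For large $m$, the walk therefore finishes within $m$ steps with probability at least $1-m^{-d-1}$. Cut it off after $m$ steps and use $|U_q-M_1|\le1/m$. □

**Lemma 4.** *Let $\mu$ be κ-regular, $0<r\le1$ and $2\eta\le r^d/\kappa^2$. If two $n$-point sets $S,S'\subset K$ have empirical laws that are $(r,\eta)$-close to $\mu$, then some bijection $S\to S'$ moves every point by at most $4r$.*

**Proof:** We check Hall's condition for a nonempty $A\subseteq S$. Let $A^\rho$ be the set of points of $K$ within distance ρ of $A$. The condition is immediate if $A^{3r}=K$.

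Otherwise, since $K$ is connected, some $x\in K$ has distance exactly $2r$ from $A$. Applying (1) to the open ball of radius $r$ about $x$ gives $\mu(A^{3r})\ge\mu(A^r)+2\eta$. Therefore

$$|A|/n\le\mu(A^r)+\eta\le\mu(A^{3r})-\eta\le|S'\cap A^{4r}|/n.\qquad\square$$

**Lemma 5.** *Let $\mu$ be κ-regular with a $(k,t)$-embedding, and let $\varepsilon>0$. For $n\ge n_0(d,\kappa,k,t,\varepsilon)$, we have $\gamma_k(S_n)\le2\sqrt{(t+3\varepsilon)/L}$ with probability at least $1-e^{-\sqrt n}$.*

**Proof:** Apply Lemma 3 with $m=\lfloor L-\sqrt L\rfloor$. For a walk of weight $a$ in the mixture, take $\lfloor an/2^m\rfloor$ copies of each endpoint. Complete these to an $n$-point set $S'$ by adding copies of the first walk's starting point.

Coincident centroids can always be joined, so $\gamma_k(S')\le2s$. The added points form a fraction at most $k2^{-\sqrt L}$ of $S'$. Hence $S'$ is $(1/m,2m^{-d-1})$-close to $\mu$ for large $n$.

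By Hoeffding's inequality, the fraction of $S_n$ in every cell is within $m^{-2d-2}$ of that cell's probability, except with probability

$$O(m^d)\exp(-2nm^{-4d-4})\le e^{-\sqrt n}.$$

When the fractions are this accurate, $S_n$ is $(1/m,m^{-d-1})$-close to $\mu$. Lemma 4 then matches $S'$ to $S_n$ within distance $4/m$.

Transfer the joins from $S'$ to $S_n$. Every centroid moves by at most $4/m$, so $\gamma_k(S_n)\le2s+8/m$. For large $n$ this is at most the stated bound. □

**Lemma 6.** *Every κ-regular $\mu$ has a $(1,2d\kappa^2)$-embedding.*

**Proof:** We use Eldan's stochastic localization [11] in the following form [10]. Let $X$ have the density $f$ of $\mu$, and observe $\xi_u=uX+B_u$, where $B$ is an independent Brownian motion. The conditional density of $X$ at time $u$ is proportional to

$$f(x)\exp(\xi_u\cdot x-u|x|^2/2).$$

Its mean $M_u$ and covariance matrix $\Sigma_u$ satisfy $dM_u=\Sigma_u\,dB'_u$ for a Brownian motion $B'$. Moreover $M_0=EX$ and $M_\infty=X$.

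The conditional density is at most $\kappa^2$ times the one obtained by replacing $f$ with the indicator of $K$. The latter has covariance at most $I/u$: by the Brascamp–Lieb inequality [15], restricting a Gaussian to a convex set does not increase its covariance. Since $\operatorname{diam}K\le1$, we get $\Sigma_u\preceq\min(1,\kappa^2/u)I$. Hence

$$\langle M\rangle_\infty=\int_0^\infty\operatorname{tr}(\Sigma_u^2)\,du\le2d\kappa^2.\qquad\square$$

**Proof of Theorem 1:** Rescale so that $\mu$ is κ-regular. Lemma 6 gives $T_k<\infty$. Any $(k,t)$-embedding has $t\ge E|M_\infty-M_0|^2$, so $T_k$ is at least the optimal $k$-means cost of $\mu$, which is positive.

The empirical laws converge weakly almost surely, so Lemma 2 gives the lower bound. Lemma 5 and the Borel–Cantelli lemma give the upper bound, on letting $t\downarrow T_k$ and $\varepsilon\downarrow0$. □

## 3 Reaching the Threshold: An Efficient Algorithm

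The construction above assumes that an embedding of $\mu$ is known. We now replace it with a linear program that uses only the data.

Let $m=\lfloor L-\sqrt L\rfloor$. Let Λ consist of the points of $m^{-3}\mathbb Z^d$ within distance 2 of the first data point. For $y_0\in\Lambda$ and $s\ge0$, the program $\mathrm{LP}(y_0,s)$ has two kinds of nonnegative variables:

- $\lambda_j(y,w)$, for $0\le j<m$, $|w|\le s$ and $y,y\pm w\in\Lambda$. This mass leaves $y$ at time $j$, and half of it arrives at each of $y+w$ and $y-w$ at time $j+1$.
- $\pi(y,x)$, for $y\in\Lambda$ and $x\in S$ with $|y-x|\le5/m$. This mass leaves $y$ at time $m$ for the data point $x$.

The constraints say that one unit of mass starts at $y_0$, that mass is conserved at every position and time, and that every data point receives $1/n$. Figure 1 gives the algorithm.

> **ThresholdDendrogram**$(S)$ **returns** a complete dendrogram.
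>
> 1. Find the least $s$ for which some $\mathrm{LP}(y_0,s)$ is feasible, and solve that program. If none is feasible, return any dendrogram.
> 2. Grow $N=\lfloor n/2^m\rfloor$ independent binary trees of depth $m$ from $y_0$. A node at position $y$ and depth $j$ draws $w$ with probability proportional to $\lambda_j(y,w)$, and has children at $y\pm w$.
> 3. Let $S^*$ consist of all leaves and $n-N2^m$ copies of $y_0$. Join each tree from the bottom up. Then join the roots and the extra copies.
> 4. Find a bijection $S^*\to S$ that minimizes the largest distance moved, and transfer the dendrogram to $S$.

**Fig. 1.** Building a dendrogram at the threshold.

**Theorem 2.** *For fixed $d$, the algorithm in Figure 1 runs in randomized polynomial time. If $\mu$ is κ-regular for some κ, then almost surely its longest join on $S_n$ is $(1+o(1))\gamma_1(S_n)$.*

**Proof:** There are $(\log n)^{O(1)}$ relevant pairs $(y_0,s)$, and each program has $n(\log n)^{O(1)}$ variables. Step 4 is a bottleneck matching problem. This proves the time bound.

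Fix $t>T_1(\mu)$ and $\varepsilon>0$. Almost surely, the construction in Lemma 5 succeeds for all large $n$. The uniform law on its set $S'$ is the endpoint law of a mixture of two walks with the same start, one of which never moves.

Round that start to the lattice, and round each step vector to the lattice coordinatewise toward zero. No step gets longer, and positions move by at most $(m+1)\sqrt d/m^3\le1/m$. Together with the matching to $S_n$, this gives a feasible solution. So Step 1 finds $s\le\sqrt{(t+2\varepsilon)/m}$.

For the analysis, label each leaf $y$ with a data point $x$ drawn with probability proportional to $\pi(y,x)$. Label the extra copies of $y_0$ with $c(S_n)$. Each label lies in $K$ and within $5/m$ of its point. For the extra copies this holds because $y_0$ is the mean position of the mass at time $m$.

A uniformly chosen leaf of one random tree has a label that is uniform on $S_n$. Apply Hoeffding's inequality to the $N\ge2^{\sqrt L}-1$ independent trees. Except with probability at most $n^{-2}$, the fraction of leaf labels in every cell is within $m^{-2d-2}$ of the fraction for $S_n$. The extra copies form a fraction at most $2^{-\sqrt L}$, so the labels are then $(1/m,m^{-d-1})$-close to $\mu$.

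By Lemma 4, Step 4 moves no point by more than $9/m$. The longest join is therefore at most $2s+18/m$. Apply the Borel–Cantelli lemma and Theorem 1, letting $t\downarrow T_1(\mu)$ and $\varepsilon\downarrow0$. □

## 4 Evaluating the Threshold

In this section $X$ has law $\mu$ and mean zero. We always have $T_1(\mu)\ge\operatorname{Var}(\mu)=E|X|^2$, which is the bound that counting variance gives. We show that it is exact for a class of distributions on balls with $d\ge2$, and never exact on the line.

The upper bounds use martingales with self-similar marginals, an idea used on the line by Madan and Yor [16]. The field τ below is a form of Stein kernel.

**Lemma 7.** *Let $\mu$ be regular. Let $\tau(x)$ be a Borel field of positive semidefinite matrices of trace at most $t$ such that, for all smooth φ,*

$$E[X\cdot\nabla\varphi(X)]=E\operatorname{tr}\big(\tau(X)\nabla^2\varphi(X)\big).\tag{4}$$

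*Then $T_1(\mu)\le t$.*

**Proof:** Let $\mu_u$ be the law of $\sqrt uX$ for $0\le u\le1$. Applying (4) to $x\mapsto\varphi(\sqrt ux)$ gives

$$\frac d{du}\int\varphi\,d\mu_u=\frac12\int\operatorname{tr}(a\nabla^2\varphi)\,d\mu_u,\qquad a(u,x)=\tau(x/\sqrt u).$$

The superposition principle ([13]; [20, Theorem 2.5]) states that, for bounded Borel positive semidefinite $a$, a weakly continuous probability solution of this equation is the family of marginals of a solution of the corresponding martingale problem. There is no drift here. We therefore obtain a continuous martingale with $M_0=0$, $M_1\sim\mu$ and $\langle M\rangle_1=\int_0^1\operatorname{tr}a(u,M_u)\,du\le t$. It is bounded because $M_1$ is. □

### 4.1 Analysis for a Ball

**Theorem 3.** *Let $d\ge2$, and let $\mu$ be regular on a ball, with a rotation invariant density $f$ satisfying $\sup f\le d\inf f$ there. Then $T_1(\mu)=\operatorname{Var}(\mu)$. In particular, for uniform points in the unit ball, almost surely*

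$$\gamma_1(S_n)=(2+o(1))\sqrt{\frac d{(d+2)\log_2n}}.$$

**Proof:** Scale the radius to 1, write $f$ as a function of $r=|x|$, and put $t=\operatorname{Var}(\mu)$. Define

$$g(r)=r^{d-1}f(r),\qquad G(r)=\int_0^r(t-\rho^2)g(\rho)\,d\rho,\qquad A(r)=\frac{G(r)}{rg(r)}.$$

The function $G$ rises and then falls, and $G(0)=G(1)=0$. So $A\ge0$. Also $G(r)\le tr^d\sup f/d$, so $A\le t$.

For $0<|x|\le1$, let $\tau(x)$ have eigenvalue $A(r)$ in the direction of $x$ and eigenvalue $(t-A(r))/(d-1)$ in the orthogonal directions. Set $\tau=0$ elsewhere. Then τ is positive semidefinite with trace at most $t$.

Averaging φ over rotations changes neither side of (4). We may therefore take $\varphi(x)=\psi(r)$, with ψ smooth and even. Then

$$\operatorname{tr}(\tau\nabla^2\varphi)=A\psi''+(t-A)\psi'/r=Ar(\psi'/r)'+t\psi'/r.$$

Multiplying by $g$ and integrating by parts gives

$$\int_0^1\big[G\,(\psi'/r)'+tg\,\psi'/r\big]dr=\int_0^1r\psi'g\,dr.$$

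This is (4), so Lemma 7 applies. The uniform law on the unit ball has variance $d/(d+2)$. □

### 4.2 Analysis for the Line

Root [18] constructed a stopping time $\sigma_\mu$ for Brownian motion $B$ such that $B_{\sigma_\mu}$ has law $\mu$. Rost [19] proved that, for every $t$, it minimizes $E(\sigma-t)_+$ over all such uniformly integrable embeddings σ, including randomized ones. Gassiat, Mijatović and Oberhauser [14] give an integral equation for the barrier that defines it.

**Theorem 4.** *If $d=1$ and $\mu$ is regular, then $T_1(\mu)=\operatorname{ess\,sup}\sigma_\mu>\operatorname{Var}(\mu)$.*

**Proof:** By the Dambis–Dubins–Schwarz theorem [17], a $(1,t)$-embedding exists exactly when $B_\sigma\sim\mu$ for some possibly randomized stopping time $\sigma\le t$. By Rost's theorem, this happens exactly when $\sigma_\mu\le t$ almost surely.

For such a σ, we have $E|B_t-B_\sigma|^2=t-\operatorname{Var}(\mu)$. If $T_1(\mu)=\operatorname{Var}(\mu)$, then letting $t\downarrow\operatorname{Var}(\mu)$ shows that $\mu$ is Gaussian. This contradicts regularity. □

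For example, the uniform law on $[-1,1]$ has variance $1/3$, whereas $\pi/8\le T_1\le1/2$. The lower bound is the inequality $E|X|\le E|B_t|$, as in [14]. The upper bound is Lemma 7 with $\tau(x)=(1-x^2)_+/2$.

## 5 The γ Constraint and Irreducible Clusterings

Adapting the term from [7], we call a clustering *irreducible* if it admits no γ-join. The *closest-pair algorithm* joins two clusters with closest centroids, breaking ties arbitrarily, until the clustering is irreducible. Let $k_{\rm cp}(S,\gamma)$ be the number of clusters it leaves.

**Example:** Take $S=\{0,4,10\}$ and $\gamma=7$. The closest-pair algorithm joins 0 and 4 and then stops, because the centroids 2 and 10 are too far apart. Joining 4 and 10 first gives the centroid 7, which can be joined to 0.

On random data the loss grows with $n$. The reason is that closest-pair joins keep the distortion at $O(\gamma^2)$ however many points there are.

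**Lemma 8.** *On every finite $S\subset\mathbb R^d$, the closest-pair algorithm stops with distortion at most $\frac23\gamma^2\log\Gamma_d$, where $\Gamma_d=\sum_{j\ge0}(2j+3)^d2^{-j^2/2}$.*

**Proof:** Let $\mathcal P_r$ be the first clustering in the run whose centroids are pairwise more than $r$ apart. The output is $\mathcal P_\gamma$. For $2r\le\gamma$, the clustering $\mathcal P_{2r}$ arises from $\mathcal P_r$ by $2r$-joins.

Let $P\in\mathcal P_r$ and $Q\in\mathcal P_{2r}$ contain a uniform data point. Between these clusterings, distortion increases by $\Delta_r=E|c(P)-c(Q)|^2$. Lemma 1(a) gives $\Delta_r\le r^2H(P\mid Q)$.

By volume, at most $(2j+3)^d$ centroids of $\mathcal P_r$ lie within distance $(j+1)r$ of any point $y$. Hence

$$\sum_{P'\in\mathcal P_r}2^{-|c(P')-y|^2/(2r^2)}\le\Gamma_d.$$

Gibbs' inequality, applied with $y=c(Q)$ for each value of $Q$, gives

$$H(P\mid Q)\le\Delta_r/(2r^2)+\log\Gamma_d.$$

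Combining the two bounds, $\Delta_r\le2r^2\log\Gamma_d$. For small $r$, the clustering $\mathcal P_r$ groups only coincident points and has distortion zero. Now sum over $r=\gamma/2,\gamma/4,\dots$. □

**Theorem 5.** *Let $\mu$ be κ-regular and $0<\alpha<1/d$. Almost surely, for all large $n$ and all $\gamma\in[n^{-\alpha},1]$,*

$$k_{\rm cp}(S_n,\gamma)=\Theta(\gamma^{-d}),\qquad k_{\min}(S_n,\gamma)=\Theta\big(1+(\gamma^2\log n)^{-d/2}\big).$$

*The constants depend only on $d$, κ and α.*

**Proof:** *Lower bounds.* Apply the Chernoff bound to the $O(n)$ grid cubes of side $n^{-\alpha}$ that meet $K$. Almost surely, for large $n$, each contains at most $2\kappa n^{1-\alpha d}$ data points. Thus every ball of radius $\rho\ge n^{-\alpha}$ contains $O(n\rho^d)$ data points.

If a clustering has distortion at most $\rho^2$, then at least three quarters of the data lie within $2\rho$ of a centroid. It therefore has $\Omega(\rho^{-d})$ clusters. For the closest-pair algorithm, Lemma 8 allows $\rho=\Theta(\gamma)$. For any order of joins, Lemma 1(a) allows $\rho=\gamma\sqrt L$.

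*Upper bound on $k_{\rm cp}$.* The centroids of an irreducible clustering lie in $K$ and are more than γ apart. There are at most $(3/\gamma)^d$ of them.

*Upper bound on $k_{\min}$.* For each power of two $r\in[n^{-\alpha},1]$, choose a maximal $r$-separated subset of $K$ and form its Voronoi regions in $K$. There are at most $(3/r)^d$ regions. Each is convex, lies within distance $r$ of its site, and contains the points of $K$ within distance $r/2$ of that site.

By (1) and the density bound, each region has probability between $(r/2)^d/\kappa^2$ and $\kappa(2r)^d$. Its conditional distribution, scaled by $1/(2r)$, is therefore $4^d\kappa^3$-regular.

Over all $r$ there are $O(n)$ regions. Put $\beta=(1-\alpha d)/2$. By the Chernoff bound, almost surely every region contains at least $n^\beta$ data points for large $n$.

Condition on the counts. By Lemmas 5 and 6, the points in such a region can be merged by $(C_1r/\sqrt L)$-joins, except with probability $\exp(-n^{\beta/2})$. Here $C_1$ depends only on $d$, κ and α. By the Borel–Cantelli lemma, almost surely this succeeds in all regions for large $n$.

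Given γ, take the largest power of two $r\le\min\{1,\gamma\sqrt L/C_1\}$. It is at least $n^{-\alpha}$ for large $n$. Merging within each region gives $k_{\min}\le(3/r)^d$. □

So in this range the closest-pair algorithm is within a constant factor of the *largest* irreducible clustering. For $n^{-\alpha}\le\gamma=O(1/\sqrt{\log n})$, it leaves $\Theta((\log n)^{d/2})$ times as many clusters as necessary. For uniform points in the unit disc and $\gamma=1.5/\sqrt{\log_2n}$, for instance, almost surely a complete dendrogram exists for all large $n$, while the closest-pair algorithm stops at $\Theta(\log n)$ clusters.

## 6 Conclusion and Future Work

For regular distributions in fixed dimension, we found the exact asymptotic threshold at which the γ constraint permits a dendrogram to reach $k$ clusters. For $k=1$, we showed that the threshold can be attained efficiently. We also determined, up to constants, how early the closest-pair algorithm stops.

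The results are asymptotic in $\log n$, and we make no claim about their accuracy on small data sets. Nor are dendrograms at the threshold necessarily useful clusterings, since their two top clusters have almost the same centroid. They show that a small γ does not by itself keep clusters tight. The tightness in Lemma 8 depends on the order of the joins.

Two questions remain open. First, for which convex bodies does the uniform law satisfy $T_1=\operatorname{Var}$? The regular hexagon is of particular interest for finding the constant in Theorem 5 in the plane. Second, what is the threshold for Gaussian data, or when the dimension grows with $n$? The matching argument of Lemma 4 does not cover those cases.
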